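# Exponential Lower Bounds and PSPACE-Hardness for the Iterated 1-Steiner Heuristic on Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Iterated 1-Steiner heuristic of Kahng and Robins repeatedly inserts a Steiner node that shortens the current tree, and discards Steiner nodes of degree at most two. On quasi-bipartite metric instances its output is within a factor $\frac32$ of optimum, and Rizzi attained this guarantee in polynomial time by bit scaling. We show that the output of the heuristic itself is much harder to obtain. Under the greedy rule or the first-improvement rule, the heuristic can take $2^{\Omega(n)}$ iterations on $n$ nodes with $O(n)$-bit weights, and deciding whether its output contains a given node is PSPACE-complete. This holds on quasi-bipartite metric instances whose Steiner nodes have at most four neighbors. Next, we show that bit scaling, if each phase is run to completion, is exponential and PSPACE-hard to predict under *every* rule. Finally, for the first-improvement rule and without the degree bound, it is PSPACE-hard to tell whether the output costs at most $1+\epsilon$ or at least $\frac32-\epsilon$ times the optimum.

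**Key words:** Steiner tree, Iterated 1-Steiner heuristic, local search, bit scaling, PSPACE-completeness.

## 1 Introduction

Consider a graph $G=(V,E)$ with edge weights $w$ and a set $R\subseteq V$ of *terminals*. The Steiner tree problem asks for a lightest tree containing $R$. The nodes in $X:=V\setminus R$ are the *Steiner nodes*. An instance is *quasi-bipartite* if no two Steiner nodes are adjacent. It is *metric* if any two terminals are adjacent and every edge is a shortest path between its ends.

Rajagopalan and Vazirani [8] showed that on quasi-bipartite metric instances the Iterated 1-Steiner heuristic [5] has ratio at most $\frac32$. Other proofs are due to Rizzi [9] and to Robins and Zelikovsky [10]. (See [4, 10] for algorithms with better ratios.) These proofs apply once the heuristic stops, and do not say when that happens. To obtain polynomial time, Rizzi reveals the weights one bit at a time and shows that $\frac32|V|$ iterations per bit suffice to keep the guarantee.

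This leaves two questions. Is the heuristic polynomial without scaling? And can each scaling phase be run until no insertion helps, so that the result is a tree at which the heuristic stops? We answer both in the negative.

- With the greedy rule of Kahng and Robins, or with the first-improvement rule, the heuristic can take exponentially many iterations, and its output is PSPACE-complete to predict (Theorem 1). Unless P = PSPACE, no polynomial time implementation returns the same tree.
- If the scaling phases are run to completion, both lower bounds hold for every rule (Theorem 6). So it is essential to the algorithm of [9] that its phases are cut short.
- With the first-improvement rule, it is PSPACE-hard to tell the two ends of the range $[1,\frac32]$ of possible ratios apart (Theorem 7).

All our instances are quasi-bipartite and metric. In Theorems 1 and 6, Steiner nodes have at most four neighbors.

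We know of no published superpolynomial lower bound for this heuristic, in any metric. Exponential runs and PSPACE-complete outcomes are familiar from other local search algorithms [7, 11]. The closest such result is Brauer's [2], on the single-swap heuristic for facility location. There the algorithm may choose to close a facility. Here the only move is an insertion, and a Steiner node leaves only after losing all but two of its edges. Our construction must therefore drive every removal by insertions. For bit scaling with an exact augmentation oracle over 0/1 polytopes, the worst-case number of steps is polynomial and was determined in [6].

We use the folklore encoding of facility location as a Steiner tree problem. The idea of steering a vacancy through gadgets comes from sliding puzzles [3], and computing with toggled switches appears in [1].

**notation and key lemma.** Put $n:=|V|$ and $z^+:=\max(z,0)$. For $I\subseteq X$, write $mst(I)$ for the weight of a minimum spanning tree of $G[R\cup I]$, and write $opt$ for the weight of an optimal Steiner tree. Our key lemma (Lemma 2) says that the heuristic can be forced to operate any network of two-valued switches in which each switch runs a small program that tests and toggles its children. Such networks can count, and can simulate a Turing machine.

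## 2 The Iterated 1-Steiner heuristic

We use the formulation of [9].

**Algorithm 1** ITERATED 1-STEINER $(G,R,w)$

1. Set $I:=\emptyset$ and let $T$ be a minimum spanning tree of $G[R]$.
2. **While** some $x\in X\setminus I$ has $mst(I\cup\{x\})<w(T)$, do steps 3–5.
3. Add such an $x$ to $I$ and let $T$ be a minimum spanning tree of $G[R\cup I]$.
4. Delete from $I$ and $T$ the Steiner nodes of degree one.
5. Delete from $I$ and $T$ the Steiner nodes of degree two, joining the two neighbors of each.
6. **Return** $T$.

A node $x$ as in step 2 is *improving*, and a *rule* chooses among the improving nodes. The *greedy rule* minimizes $mst(I\cup\{x\})$. The *first-improvement rule* takes the first improving node in the input order. Ties are broken by any fixed polynomial time convention.

**Theorem 1** *Consider Algorithm 1, with the greedy rule or the first-improvement rule, on quasi-bipartite metric instances in which every Steiner node has at most four neighbors.*

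*(i) There are instances with $O(n)$-bit integer weights on which it takes $2^{\Omega(n)}$ iterations.*

*(ii) Deciding whether a given Steiner node belongs to its output is PSPACE-complete.*

The proof rests on Lemma 2, which we state after it and prove in Section 3. We first describe the device that the lemma simulates.

A *network* is a rooted tree of *switches*. Its root $\tau$ is the *top* switch. Each switch $\beta$ has a *program*, which is an acyclic digraph whose vertices are called *lines*. There is a line $0$, which no arc enters. Every other line carries a *test* $(\gamma,\sigma)$, where $\gamma$ is a child of $\beta$ and $\sigma\in\{0,1\}$. Some of the lines other than $0$ that have no outgoing arc are declared *final*. We require that

> (P) no directed path contains two lines testing the same switch.

The *size* of a network is its total number of lines and arcs.

Each switch is in one of the following states. Here $\pi=(j_0,\dots,j_r)$ is a directed path of its program with $j_0=0$, called the *path* of the switch. In states One and Down, the line $j_r$ is final.

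| state | value | status |
|---|---|---|
| Zero | 0 | idle |
| Up$(\pi)$ | 1 | busy |
| One$(\pi)$ | 1 | idle |
| Down$(\pi,q)$, where $1\le q\le r+1$ | 0 | busy |

The test $(\gamma,\sigma)$ *holds* if $\gamma$ has value $\sigma$. A switch in state Down$(\pi,q)$ *waits* if $q\le r$ and the switch tested by $j_q$ is busy. To *call* an idle switch is to change its state from Zero to Up$((0))$, or from One$(\pi)$ to Down$(\pi,1)$. The *moves* are these.

- **(M0)** If $\tau$ is idle, call it.
- **(M1)** If $\beta$ is in state Up$(\pi)$, $j_rj$ is an arc, and the test $(\gamma,\sigma)$ of $j$ holds, append $j$ to $\pi$ and call $\gamma$.
- **(M2)** If $\beta$ is in state Up$(\pi)$ and $j_r$ is final, change its state to One$(\pi)$.
- **(M3)** If $\beta$ is in state Down$(\pi,q)$ and does not wait, increase $q$ by one, or change the state to Zero if $q=r+1$.

The value of a switch changes exactly when it is called. An *execution* is a sequence of moves starting with all switches in state Zero. It is *complete* if it ends in a configuration with no possible move.

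By (P), the moves preserve the following property of every switch $\beta$.

> (Q) The test of each line $j_t$, $t\ge1$, on the path of $\beta$ fails. Each busy child of $\beta$ is tested by such a line $j_t$, with $t\ge q$ if $\beta$ is in state Down$(\pi,q)$.

In particular, by (P) and (Q), a switch tested by a successor of $j_r$ is idle, so (M1) is well defined.

*Proof of Theorem 1:* A *counter of height $D$* is a chain of switches $\beta_D,\dots,\beta_0$, where $\beta_{d-1}$ is the child of $\beta_d$. The program of $\beta_0$ is the single line $0$. For $d\ge1$, the program of $\beta_d$ has arcs from line $0$ to two final lines, with tests $(\beta_{d-1},0)$ and $(\beta_{d-1},1)$. In any network containing this counter,

> (∗) if $\beta_d$ is busy at the end of a complete execution, then it has been called exactly $2^d$ times.

Indeed, $\beta_0$ stays busy forever after its first call. For $d\ge1$, the switch $\beta_d$ always has a move in a state Up. So if it ends busy, then it is in a state Down and waits. Hence $\beta_{d-1}$ is busy, and by induction has been called $2^{d-1}$ times. The calls of $\beta_d$ lead alternately to Up and to Down, and each passage through the states Up calls $\beta_{d-1}$ exactly once. This proves (∗).

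For (i), let the network be a counter of height $D$, which has size $O(D)$. By (M0), its top switch is busy at the end of a complete execution. By (∗), the execution has at least $2^D$ moves. Now apply Lemma 2.

For (ii), membership in PSPACE follows by running the algorithm. For hardness, take a deterministic one-tape Turing machine deciding a PSPACE-complete language in polynomial space. We may assume that it moves its head at every step, halts on the first cell, and has one accepting state. By giving each symbol a twin with the same meaning, we may also assume that every step changes the scanned symbol. Given an input, choose a polynomially bounded $D$ such that the machine halts in fewer than $2^D-1$ steps.

The children of $\tau$ are called *flags*, and each is the top of its own counter of height $D$. There is a flag $[\theta,i]$ for each machine state $\theta$ and cell $i$, and a flag $[i,a]$ for each cell $i$ and symbol $a$. For each flag, we name one value *raised* and the other *lowered*, so that initially the raised flags are those describing the initial configuration.

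In the program of $\tau$, line $0$ has a successor $A(\theta,i)$ for each $\theta$ and $i$, testing that $[\theta,i]$ is raised. Suppose that the machine, reading $a$ in cell $i$ in state $\theta$, writes $a'$, enters state $\theta'$, and moves to a cell $i'$ within its space bound. For each such transition, attach to $A(\theta,i)$ a path of three new lines. They test, in order, that $[i,a]$ is raised, that $[i,a']$ is lowered, and that $[\theta',i']$ is lowered. The third line is final. For a halting state $\theta$, the line $A(\theta,i)$ has no successor and is not final. Since $a'\ne a$ and $i'\ne i$, condition (P) holds.

By induction, each passage of $\tau$ through the states Up follows a uniquely determined path, and updates the raised flags by one step of the machine. This goes on until a halting line is reached, where $\tau$ stays forever. Each passage calls each flag at most once, so each flag is called fewer than $2^D$ times.

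By (∗), no flag is busy at the end of a complete execution. So $\tau$ does not end waiting, and it must end in state Up$((0,A))$ for a halting line $A$. This is the accepting line $A^*$ if and only if the machine accepts. Apply Lemma 2 with the arc $0A^*$. $\square$

**Lemma 2** *From a network of size $m$ one can construct in polynomial time a quasi-bipartite metric instance, with $O(m)$ nodes, $O(m)$-bit integer weights and Steiner nodes of degree at most four, that has the following properties.*

*Under the greedy rule or the first-improvement rule, after some preliminary iterations, Algorithm 1 carries out a complete execution of the network, one move per iteration. Each arc $ij$ of the top program has a Steiner node $x_{ij}$. If $\tau$ ends in a state* Up$(\pi)$*, then $x_{ij}$ is in the output if and only if $ij$ lies on $\pi$.*

The bound in Theorem 1(i) is optimal up to the constant in the exponent. The sets formed in step 3 have strictly decreasing $mst$, so there are at most $2^{|X|}$ iterations. Large weights are also necessary, since with integer weights every iteration saves at least one unit.

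Theorem 1(i) cannot hold for all rules. Let $\hat I$ be inclusion-minimal with $mst(\hat I)=opt$. Lemma 2 of [9] says that in a quasi-bipartite graph, if some set of Steiner nodes shortens the minimum spanning tree of the terminals, then a single one does. Applied to $G[R\cup\hat I]$ with terminals $R\cup I$, it gives an improving node in $\hat I$ for every $I\subsetneq\hat I$. Moreover, no node is deleted while $I\subseteq\hat I$. For some minimum spanning tree of $G[R\cup\hat I]$ uses only edges of $T$ and edges at $\hat I\setminus I$, and a Steiner node of degree at most two in it would contradict minimality. So some rule reaches an optimum within $|X|$ iterations.

## 3 A proof of Lemma 2

A *market* consists of a set $C$ of *clients*, a set $X$ of nodes, and integers $F\ge0$ and $L>2F$. Each $x\in X$ makes an integer *bid* $b(x,c)\in[0,F]$ on each client $c$ of a set $\Gamma(x)\subseteq C$. The associated instance has terminals $R=C\cup\{\rho\}$, Steiner nodes $X$, and edges of weight

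$$w(\rho c)=L,\qquad w(\rho x)=F,\qquad w(xc)=L-b(x,c)\quad(c\in\Gamma(x)).$$

In addition, any two clients are joined by an edge whose weight is their distance along the edges above. The instance is quasi-bipartite, and $x$ has $|\Gamma(x)|+1$ neighbors.

Fix $I\subseteq X$. A client is *free* if no node of $I$ bids on it. Its *price* $p(c)$ is $0$ if it is free, and otherwise is the highest bid on it from $I$. Call $I$ *regular* if the bids of its nodes are positive and no two bids on the same client are equal. In that case the highest bidder *holds* the client.

**Lemma 3** *(a) The instance is metric, and each edge between clients weighs more than $L$.*

*(b) For any weights greater than $L$ on the edges between clients,*
$$mst(I)=F|I|+\sum_{c\in C}(L-p(c)).$$
*If $I$ is regular, the minimum spanning tree is unique. It joins $\rho$ to the nodes of $I$ and to the free clients, and joins every other client to its holder.*

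*Proof:* (a) Leave out the edges between clients. The edges $\rho x$ are lightest edges, so they are shortest paths. Consider a path that ends at a client $c$ and is not a single edge $xc$. Its last edge is either $\rho c$, or an edge $yc$ preceded by an edge of weight at least $F$. So it weighs at least $L$, and the edges at $c$ are shortest paths. A path between two clients weighs at least $2(L-F)>L$.

(b) The edges $\rho x$ with $x\in I$ form a star and are strictly lighter than all other edges. So they lie in every minimum spanning tree. An edge $cc'$ lies in none, being the strictly heaviest edge of the triangle $\rho cc'$. Hence every client is attached to the star by a lightest available edge. $\square$

Thus, when $T$ is a minimum spanning tree, $x$ is improving if and only if its *gain*

$$g(x):=mst(I)-mst(I\cup\{x\})=\sum_{c\in\Gamma(x)}(b(x,c)-p(c))^+-F$$

is positive. Call the insertion of $x$ into a regular set *clean* if

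- $x$ bids strictly more than the price of each of its clients, and
- each node left holding fewer than two clients holds exactly one, which is free once these nodes are removed.

After a clean insertion, steps 4 and 5 remove exactly these nodes and attach their last clients to $\rho$. The new $I$ is regular and $T$ is its unique minimum spanning tree. All insertions below are clean, so it suffices to keep track of $I$.

**The main clients and nodes.** Let the network have height $D$. For every line $j$ of every switch, create two clients $h_j,u_j$, and create one more client $s$. These are the *main clients*. Let $N$ be their number. For a switch $\beta$ at depth $d$, put

$$\Delta=\Delta_\beta:=6^d\,2^N,\qquad B=B_\beta:=3(D+1-d)\,6^D\,2^N.$$

The clients of $\beta$ have the following *levels*:

$$\ell(h_0)=B,\quad \ell(u_0)=B+2\Delta,\quad \ell(h_j)=B+4\Delta,\quad \ell(u_j)=B+5\Delta\quad(j\ne0).$$

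The *ports* of $\beta$ are $P(\beta,0):=u_0$ and $P(\beta,1):=h_0$. The *call bid* on a port $P$ of $\beta$ is $\ell(P)+\Delta_\beta$. If $\gamma$ is a child of $\beta$, then the call bid on a port of $\gamma$ exceeds its level by $6\Delta_\beta$, and is at most $B_\gamma+3\Delta_\gamma\le B_\beta$. Let $F$ be any integer at least twice as large as every level and every call bid.

The *main nodes* are listed below. Each bids $F$ on its *tail*, bids the level on its *head*, and makes the call bid on its *called port*.

| node | exists for | tail | head | called port |
|---|---|---|---|---|
| $a_j$ | each line $j$ | $h_j$ | $u_j$ | none |
| $x_{ij}$ | each arc $ij$, where $j$ has test $(\gamma,\sigma)$ | $u_j$ | $h_i$ | $P(\gamma,\sigma)$ |
| $x_{i0}$ | each final line $i$ | $u_0$ | $h_i$ | none |
| $t_\sigma$ | $\sigma=0,1$ | $s$ | none | $P(\tau,\sigma)$ |

The nodes in the first three rows *belong* to the switch that contains their lines. A node whose called port is a port of $\gamma$ is a *caller* of $\gamma$.

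The gain of a main node is the sum of $(b-p)^+$ over its head and called port, minus the price of its tail. This has two consequences.

> (1) A main node whose tail has price $F$ is not improving.
>
> (2) A node belonging to $\beta$ is not improving if its tail and head both have prices at least their levels.

For (2), the head contributes nothing, the called port contributes at most $B_\beta$, and the tail costs at least $B_\beta$.

To a configuration $\kappa$ satisfying (Q) we associate a set $I(\kappa)$. For a switch with path $\pi=(j_0,\dots,j_r)$, write $j_{r+1}:=0$ and $y_t:=x_{j_{t-1}j_t}$. A switch in state Zero contributes all its nodes $a_j$. In any other state it contributes the nodes $a_j$ with $j\notin\pi$, together with

- $y_1,\dots,y_r$ in state Up$(\pi)$;
- $y_1,\dots,y_{r+1}$ in state One$(\pi)$;
- $a_{j_1},\dots,a_{j_{q-1}}$ and $y_{q+1},\dots,y_{r+1}$ in state Down$(\pi,q)$, and also $y_q$ if it waits.

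Finally, $I(\kappa)$ contains $t_{1-v}$ if $\tau$ is busy and has value $v$.

**Lemma 4** *For $I=I(\kappa)$, the improving main nodes correspond one-to-one to the moves possible in $\kappa$. Inserting the node of a move $\kappa\to\kappa'$ is clean and results in $I(\kappa')$.*

*Proof:* The definition of $I(\kappa)$, with (P) and (Q), shows that $I$ is regular and gives the following facts.

- **(F1)** A switch $\gamma$ of value $v$ has at most one caller in $I$, and any such caller bids on $P(\gamma,1-v)$.
- **(F2)** If $\gamma$ is busy, this caller exists and holds $P(\gamma,1-v)$. If $\gamma$ is idle, $P(\gamma,1-v)$ has price $F$ and the price of $P(\gamma,v)$ is its level.
- **(F3)** The free main clients are: $h_{j_r}$ for each switch in state Up$(\pi)$; $u_{j_q}$ for each switch in state Down$(\pi,q)$ that does not wait; and $s$ if $\tau$ is idle. Every other client of a switch has price at least its level.

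We first find the improving nodes.

*Case 1: the node $t_\sigma$.* If $\tau$ is busy, (1) applies. If $\tau$ is idle, then by (F2) the gain is $\Delta_\tau$ when $\tau$ has value $\sigma$, and $0$ otherwise. This is (M0).

*Case 2: the node $x_{ij}$, where $j\ne0$ has test $(\gamma,\sigma)$.* By (2) and (F3), it can be improving only if $u_j$ or $h_i$ is free, and these are never both free.

Suppose $u_j$ is free. Then $j$ is on the path, so $\gamma$ has value $1-\sigma$ by (Q). By (F2), the price of $P(\gamma,\sigma)$ is at least the call bid. So the gain is $0$.

Suppose $h_i$ is free. Then the state is Up$(\pi)$ with $j_r=i$, and $\gamma$ is idle. By acyclicity $j\notin\pi$, so $p(u_j)=B+5\Delta$. If the test fails, the gain is $\ell(h_i)-(B+5\Delta)<0$. If it holds, the gain is $\ell(h_i)+6\Delta-(B+5\Delta)\ge\Delta$. This is (M1).

*Case 3: the node $x_{i0}$.* It can be improving only if $h_i$ is free, that is, in state Up$(\pi)$ with $j_r=i$. Then $p(u_0)=B+3\Delta$ by (F2), and the gain is $\Delta$. This is (M2).

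*Case 4: the node $a_j$.* It can be improving only if $u_j$ is free, that is, in state Down$(\pi,q)$ with $j=j_q$ and no waiting. If $q\le r$, then $y_{q+1}$ holds $h_j$ at price $B+4\Delta$. If $q=r+1$, then the caller holds $h_0$ at price $B+\Delta$. Either way the gain is $\Delta$. This is (M3).

In each case the inserted node bids strictly more than the price of each of its clients. It takes the following clients from other nodes.

- In (M1), it takes $u_j$ from $a_j$, which is removed.
- In (M0) and (M1), it takes the called port. If the called switch was in state Zero, its node $a_0$ loses its head and is removed. If the state was One$(\pi)$, its node $y_1$ loses its head.
- In (M3) with $q\le r$, it takes the head of $y_{q+1}$.
- In (M2), and in (M3) with $q=r+1$, it takes a port back from the caller.

No node loses its tail. So a node $y_t$ that loses its head survives exactly when it holds a called port. By (F2), this happens exactly when its switch waits in the new state Down$(\pi,t)$.

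A caller that loses its called port survives exactly when it holds a head. So it is removed exactly when it is $t_\sigma$, or the node $y_q$ of a parent that now stops waiting.

Hence the new set is $I(\kappa')$. Each removed node held only its tail, which is free in $I(\kappa')$ by (F3). So the insertion is clean. $\square$

**Locks and keys.** It remains to lead the algorithm from $I=\emptyset$ to the initial configuration. List the main clients as $c_{N-1},\dots,c_0$ in the following order. Parents come before children. Within a switch, line $0$ comes last. For each line, $u_j$ comes immediately before $h_j$. The last client is $c_0=s$.

Let $K$ be the least power of two greater than all levels and call bids. Note that $K>2^N$. Fix $F:=2K$ and $L:=4F-1$. For each $c_\nu$, add four private clients $e,e',f,f'$ and three nodes:

- a *lock*, bidding $F$ on $c_\nu$ and $K$ on each of $e$ and $f$;
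- a *key*, bidding $K+2^{\nu+1}$ on $e$ and $F-1$ on $e'$;
- a second *key*, bidding $K+2^{\nu+1}$ on $f$ and $F-1$ on $f'$.

While the lock is in $I$, the client $c_\nu$ has price $F$, and each of its keys not yet inserted has gain $2^{\nu+1}-1$. The lock survives the insertion of one key. The other key removes it, and we then say that $c_\nu$ is *released*. From then on both keys stay in $I$, and the lock is never improving.

**Lemma 5** *Suppose that a proper initial segment of the list has been released and that all other locks are in $I$. Suppose that the main nodes in $I$ are the nodes $a_j$ whose two clients are released, except that the one containing the last released client may be missing. Then a main node is improving if and only if it is this missing node.*

*Proof:* The nodes $t_\sigma$ are excluded by (1). If no main client is free, (2) excludes the rest. Otherwise, the free main clients belong to a single line $j$ of a switch $\beta$, and by (2) only nodes belonging to $\beta$ can be improving. The ports of the children of $\beta$ are still locked, so an improving node must have a free head.

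The node with head $u_j$ is $a_j$. It is improving exactly when $h_j$ has been released. A node $x_{jl}$ with $l\neq0$ has gain at most $\ell(h_j)-\ell(u_l)<0$. The node $x_{j0}$ exists only if $j\ne0$, and then its tail $u_0$ is still locked. $\square$

*Proof of Lemma 2:* Take the instance of the market just built. It has $O(m)$ nodes, its weights have $O(N+D)=O(m)$ bits, and every node bids on at most three clients. Order $X$ by listing the locks, then the main nodes, then the keys by decreasing $\nu$.

As long as only locks have been inserted, each remaining lock has gain $2K$, and every other node has smaller gain. So both rules begin by inserting all the locks.

From then on, the gain of a main node is a multiple of $2^N$, and the gain of a key is $2^{\nu+1}-1<2^N$. So both rules prefer an improving main node to any key, and take keys by decreasing $\nu$. Thus the main clients are released in the order of the list. By Lemma 5, each $a_j$ is inserted right after $h_j$ is released, and no other main node is inserted before $s$ is released. All these insertions are clean.

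When $s$ is released, the main nodes in $I$ form $I(\kappa)$ for the initial configuration $\kappa$. Only main nodes can be improving from then on, so by Lemma 4 the remaining iterations carry out an execution. Each iteration lowers the weight, so the algorithm stops, and the execution is then complete. The claim about $x_{ij}$ follows from the definition of $I(\kappa)$. $\square$

For the counter of height $D$, this instance has $n=55D+28$ nodes.

## 4 Bit scaling and running time

Following [9], put $w_i(e):=\lfloor w(e)/2^i\rfloor$, and let $k$ be the least index with $w_k\le1$. For $i=k,k-1,\dots,0$, *phase $i$* runs loop 2–5 of Algorithm 1 with the weights $w_i$. Phase $k$ starts as in step 1, and each later phase starts from the tree left by the previous one. The time bound of [9] allows at most $\frac32n$ iterations per phase. By *complete scaling* we mean the variant in which each phase continues until no node is improving.

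We saw in Section 2 that, without scaling, some rule always finishes quickly. With complete scaling this is no longer true, because the order in which the bits are revealed takes the choices away from the rule.

**Theorem 6** *Consider complete scaling on quasi-bipartite metric instances in which every Steiner node has at most four neighbors.*

*(i) There are instances with $O(n)$-bit integer weights on which the last phase takes $2^{\Omega(n)}$ iterations, whichever improving nodes are chosen in all phases.*

*(ii) For every rule, it is PSPACE-hard to decide whether a given Steiner node belongs to the output.*

*Proof:* Take the instance of Lemma 2. Edges between clients have weights in $[L+1,2L]$, and all other edges weigh at most $L$. Since $L+1=4F$ is a power of two, we have $L=2^k-1$. All binary digits of $L$ are ones, so for $0\le b\le L$ and $i\le k$,

$$\left\lfloor \frac{L-b}{2^i}\right\rfloor=L_i-\left\lfloor\frac b{2^i}\right\rfloor,\qquad\text{where } L_i:=2^{k-i}-1.$$

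Also $w_i(cc')\ge2^{k-i}>L_i$ for any two clients. In phase $k$, the unique minimum spanning tree is the star at $\rho$. It has weight $0$, so nothing happens.

For $i<k$, put $F_i:=\lfloor F/2^i\rfloor$, so that $L_i>2F_i$. Then Lemma 3(b) applies to $w_i$, with $L_i$, $F_i$ and the bids $\lfloor b(x,c)/2^i\rfloor$. We follow the phases in order. At the end of each phase before the last, the nodes of $I$ will have disjoint sets of clients and positive bids. So the tree passed on is the minimum spanning tree for the next weighting as well.

*Phases with $2^i>K$.* Every node has at most one nonzero bid, and this bid is at most $F_i$. No node is improving.

*The phase with $2^i=K$.* Here $F_i=2$. A lock bids $2,1,1$ and a key bids $1,1$. A main node bids $2$ on its tail and $0$ elsewhere. So only locks are improving, and all of them are inserted.

*Phases with $2^i<K$.* While the lock of $c_\nu$ is present, each of its missing keys has gain

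$$(F_i-1)+\lfloor2^{\nu+1-i}\rfloor-F_i=\lfloor2^{\nu+1-i}\rfloor-1.$$

This is positive if and only if $i\le\nu$. So for $i\ge N$ no key is improving, and no main node is improving because all tails are locked.

For $i<N$, the number $F$ and all bids on main clients are multiples of $2^i$. Hence the gains of main nodes are their unscaled gains divided by $2^i$, and Lemmas 4 and 5 apply. By induction and Lemma 5, each phase $i$ with $1\le i<N$ inserts the two keys of $c_i$, then inserts $a_j$ if $c_i=h_j$, and then stops.

Phase $0$ must begin by inserting the two keys of $s$. After that, by Lemma 4, any sequence of choices carries out a complete execution of the network. Both claims now follow from the networks in the proof of Theorem 1. $\square$

On these instances each phase before the last has at most $N$ iterations, so the algorithm of [9] cuts short only the last phase. For the counter of height $D$, every continuation of the heuristic from the tree it returns takes at least $2^D-\frac32n$ further iterations.

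## 5 The weight of the output

By [8, 9, 10], the output of Algorithm 1 on a quasi-bipartite metric instance weighs between $opt$ and $\frac32opt$. The constants in the next theorem are therefore best possible.

**Theorem 7** *Fix $0<\epsilon<\frac14$. For quasi-bipartite metric instances, with no bound on the degrees, it is PSPACE-hard to distinguish whether Algorithm 1 with the first-improvement rule returns a tree of weight at most $(1+\epsilon)\,opt$ or at least $(\frac32-\epsilon)\,opt$.*

*Proof:* Take the Turing machine network from the proof of Theorem 1, with its $N$ main clients and its main nodes, but without locks and keys. Let $o:=h_{A^*}$, where $A^*$ is the accepting line. By (F3), $o$ becomes free during a complete execution if and only if the machine accepts, and it then stays free.

Put $M:=\lceil2(N+1)/\epsilon\rceil$. Let $F$ be a multiple of $M$ that is at least twice every level and call bid, and put $\delta:=F/M$ and $L:=2F+1$. Add clients $r_1,\dots,r_M,r'_1,\dots,r'_M$ and the following nodes:

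- $v_i$ for $i=1,\dots,M$, bidding $F-\delta$ on $r_i$ and $F$ on $r'_i$;
- $z$, bidding $F$ on every $r_i$ and $1$ on $o$;
- $z'$, bidding $F$ on every $r'_i$.

Put $W:=2(M+N+1)(F+1)$. Every edge at a client weighs at least $F+1$. Rooting a Steiner tree at $\rho$ gives each client its own parent edge, which yields the first inequality in

$$2M(F+1)\le opt\le mst(\{z,z'\})\le NL+2F+2M(F+1)\le W.$$

Order $X$ with the nodes $a_j$ first and the nodes $v_i$ next. These have disjoint sets of clients and positive gains, so the algorithm begins by inserting all of them. The main nodes then carry out an execution, by Lemma 4. While the nodes $v_i$ are present,

$$g(z')=-F,\qquad g(z)=M\delta+(1-p(o))^+-F=(1-p(o))^+.$$

*Case 1: the machine rejects.* Then $o$ is never free, and neither $z$ nor $z'$ is inserted. The three edges at each $v_i$ weigh $3F+2+\delta\ge3(F+1)$ in total. So the ratio of the output to $opt$ is at least

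$$\frac{3M(F+1)}{W}=\frac32\cdot\frac{M}{M+N+1}\ge\frac32-\epsilon.$$

*Case 2: the machine accepts.* Then $o$ becomes free, and $z$ is inserted before the algorithm stops. This does not disturb the execution: the only main node bidding on $o$ is $a_{A^*}$, and its head keeps price $F$ from then on.

The insertion of $z$ is clean. It removes every $v_i$ and frees every $r'_i$. Afterwards no $v_i$ is improving, and $g(z')=(M-1)F>0$, so $z'$ is inserted too. The main nodes and main clients contribute at most $NL$ to the formula of Lemma 3(b), since their contribution starts at $NL$ and never grows. So the output weighs at most $W$, and its ratio to $opt$ is at most $(M+N+1)/M\le1+\epsilon$. $\square$

Our constructions do not cover Steiner nodes of degree three, or point sets in the plane. They also leave open whether a different method can find, in polynomial time, some tree at which the heuristic stops.
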